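# A short proof of weak convergence of the subgradient extragradient algorithm for variational inequalities and a convex feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $E$ be a smooth, 2-uniformly convex real Banach space whose normalized duality map is weakly sequentially continuous. Assuming also uniform smoothness, Chidume and Nnakwe (Fixed Point Theory Appl. 2018:16, 2018) studied a subgradient extragradient algorithm for a monotone Lipschitz variational inequality coupled with the fixed point problems of countably many relatively nonexpansive maps. They proved weak convergence to a common solution, provided that one exists and the step size is below an explicit bound. We derive their theorem, with the same bound, from the three-point identity. The proof uses neither maximal monotone operators nor any earlier theorem on relatively nonexpansive maps, and it does not need uniform smoothness. A separate argument gives the same conclusion in $l_p$, $1<p<2$, where the continuity hypothesis on the duality map fails.

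**MSC:** Primary 47H09; secondary 47H05; 47J20; 47J25

**Keywords:** Subgradient extragradient algorithm; Variational inequality; Relatively nonexpansive maps; Three-point identity

## 1 Introduction

Consider a real Banach space $E$ with dual $E^*$, a nonempty closed convex set $C\subset E$, and a map $f:E\to E^*$. The *variational inequality problem* asks for a point of
$$\mathrm{VI}(f,C):=\{x\in C:\langle w-x,f(x)\rangle\ge 0\ \ \forall w\in C\}.$$
We deal with maps $f$ that are *monotone* and *$K$-Lipschitz* for some $K>0$, that is,
$$\langle x-y,f(x)-f(y)\rangle\ge0,\qquad \|f(x)-f(y)\|\le K\|x-y\|,\qquad \forall x,y\in E.$$

The *extragradient method* of Korpelevich [9] solves the Euclidean problem at the cost of two projections onto $C$ per iteration. Working in Hilbert space, Censor *et al.* [3] showed that the second projection may be taken onto a half-space containing $C$. They also combined this *subgradient extragradient method* with a nonexpansive map. Chidume and Nnakwe [5] carried both results over to Banach spaces. In the notation of Sect. 3, their basic step from a point $v_k\in E$ is
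$$\begin{cases} y_k=\Pi_CJ^{-1}(Jv_k-\tau f(v_k)),\\ H_k=\{w\in E:\langle w-y_k,Jv_k-\tau f(v_k)-Jy_k\rangle\le0\},\\ t_k=\Pi_{H_k}J^{-1}(Jv_k-\tau f(y_k)).\end{cases}\tag{1.1}$$
Parts (a), (b) and (c) below are their Theorem 4.3, Lemma 4.4 and Theorem 4.5.

**Theorem 1.1** (Chidume and Nnakwe, [5]) *Suppose that $E$ is uniformly smooth and 2-uniformly convex, and that $J$ is weakly sequentially continuous. Let $f$ be monotone and $K$-Lipschitz, let $0<\tau<\alpha/K$ with $\alpha$ as in* (3.1), *and let $\beta\in(0,1)$ and $v_1\in E$. In each of the following cases, if $\mathcal V\neq\emptyset$, then $\{v_k\}$ converges weakly to a point of $\mathcal V$.*

(a) *$v_{k+1}=t_k$ and $\mathcal V=\mathrm{VI}(f,C)$.*

(b) *$v_{k+1}=J^{-1}(\beta Jv_k+(1-\beta)JSt_k)$, where $S:E\to E$ is relatively nonexpansive, and $\mathcal V=\mathrm{VI}(f,C)\cap F(S)$.*

(c) *$v_{k+1}$ is given by the formula in* (b) *with*
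$$Sx=J^{-1}\Big(\sum_{i=1}^\infty\delta_i\big(\gamma_iJx+(1-\gamma_i)JT_ix\big)\Big),\qquad \gamma_i,\delta_i\in(0,1),\quad\sum_{i=1}^\infty\delta_i=1,$$
*where each $T_i:E\to E$ is relatively nonexpansive, and $\mathcal V=\mathrm{VI}(f,C)\cap\bigcap_iF(T_i)$.*

The argument in [5] is the only proof of the full statement that we know. It relies on a theorem of Kohsaka and Takahashi [8] on countable families, a uniform convexity inequality of Xu [17], a lemma of Kamimura and Takahashi [7], and a maximality theorem of Rockafellar [16]. It also needs the convergence of an auxiliary sequence of projections.

Our purpose is to prove all three parts at once without these tools. The main observation is that $Jv_{k+1}$ is a weighted mean. When the three-point identity is averaged with the same weights, its cross term vanishes, and what remains controls every map $T_i$ separately.

## 2 Methods

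Section 3 fixes the notation, Sect. 4 gives the proof, and Sect. 5 treats $l_p$ and compares our argument with that of [5].

The individual ingredients are known. For the three-point identity, see Chen and Teboulle [4]. Lemma 4.1 is the half-space form of the mirror-prox estimate of Nemirovski [12, Lemma 3.1] (see also Zhang [19, Proposition 4.1]); it appears in [3, 5] with the test point restricted to solutions. The averaged identity in (4.3) is the bias–variance decomposition for Bregman distances (Pfau [14], Adlam *et al.* [1]). The last two steps use the device of Minty [11] and the argument of Opial [13], which Reich [15] used for Bregman distances. We prove what we need of each. Our contribution is their combination, and particularly the use of the averaged identity on the whole update.

## 3 Preliminaries

From now on, $E$ is a smooth and 2-uniformly convex real Banach space, and $\rightharpoonup$ denotes weak convergence. The *normalized duality map* $J:E\to E^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. We use the following textbook facts (see, e.g., Cioranescu [6]): $E$ is reflexive and strictly convex, $J$ is a bijection, and $2J$ is the Gâteaux derivative of $\|\cdot\|^2$. We call $J$ *weakly sequentially continuous* if $x_k\rightharpoonup x$ implies $Jx_k\rightharpoonup Jx$.

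Following Alber [2], put $\phi(x,y):=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. The number $\alpha$ in the step size condition is, by definition, any positive constant such that
$$\alpha\|x-y\|^2\le\phi(x,y),\qquad\forall x,y\in E.\tag{3.1}$$
Such a constant exists by 2-uniform convexity [17]. Directly from the definition of $\phi$, we have
$$(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2\tag{3.2}$$
and the *three-point identity*
$$\phi(w,x)=\phi(w,z)+\phi(z,x)+2\langle w-z,Jz-Jx\rangle.\tag{3.3}$$

**Definition 3.1** For a nonempty closed convex set $D\subset E$, the *generalized projection* $\Pi_Dx$ is the minimizer over $D$ of the continuous, coercive, strictly convex function $\phi(\cdot,x)$.

The derivative of this function at $z$ is $2(Jz-Jx)$. Hence $z=\Pi_Dx$ satisfies
$$\langle w-z,Jz-Jx\rangle\ge0,\qquad\forall w\in D.\tag{3.4}$$

**Definition 3.2** (see Matsushita and Takahashi, [10]) A map $T:E\to E$ with nonempty fixed point set $F(T)$ is *relatively nonexpansive* if

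($R_1$) $\phi(u,Tx)\le\phi(u,x)$ for all $u\in F(T)$ and $x\in E$;

($R_2$) $x\in F(T)$ whenever $x_k\rightharpoonup x$ and $\|Tx_k-x_k\|\to0$.

The identity map $\mathrm{Id}$ is an example.

## 4 Main result

### 4.1 A Krasnoselskii-type algorithm with general weights

Let $\{T_i\}$ be a nonempty finite or countable family of relatively nonexpansive maps of $E$ into itself.

**Algorithm 1** Choose $v_1\in E$. Given $v_k$, compute $y_k$ and $t_k$ from (1.1), and set
$$v_{k+1}=J^{-1}\Big(\beta Jv_k+\sum_i\lambda_iJT_it_k\Big).\tag{4.1}$$

Our hypotheses are these.

$C_1$ The map $f$ is monotone and $K$-Lipschitz, and $0<\tau<\alpha/K$.

$C_2$ The weights satisfy $\beta\ge0$, $\lambda_i>0$ and $\beta+\sum_i\lambda_i=1$. If $\beta=0$, then one of the $T_i$ is $\mathrm{Id}$.

$C_3$ The set $\mathcal V:=\mathrm{VI}(f,C)\cap\bigcap_iF(T_i)$ is nonempty.

For $u\in\mathcal V$, ($R_1$) and (3.2) give $\|T_ix\|\le\|x\|+2\|u\|$ for every $i$. Thus all series over $i$ in this section converge absolutely.

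**Lemma 4.1** *Assume $C_1$, and put $d_k:=(\alpha-\tau K)(\|t_k-y_k\|^2+\|y_k-v_k\|^2)$. Then*
$$\phi(w,v_k)-\phi(w,t_k)\ge d_k+2\tau\langle y_k-w,f(w)\rangle,\qquad\forall w\in C.\tag{4.2}$$

*Proof* We drop the index $k$. Inequality (3.4) for $\Pi_C$ says that $C\subset H$. Therefore (3.4) for $\Pi_H$ and the inclusion $t\in H$ give, respectively,
$$\langle w-t,Jt-Jv\rangle\ge\tau\langle t-w,f(y)\rangle,\qquad\langle t-y,Jy-Jv\rangle\ge-\tau\langle t-y,f(v)\rangle.$$
Applying (3.3) twice, we get
$$\begin{aligned}\phi(w,v)-\phi(w,t)&=\phi(t,y)+\phi(y,v)+2\langle w-t,Jt-Jv\rangle+2\langle t-y,Jy-Jv\rangle\\&\ge\phi(t,y)+\phi(y,v)+2\tau\langle t-y,f(y)-f(v)\rangle+2\tau\langle y-w,f(y)\rangle\\&\ge\alpha\|t-y\|^2+\alpha\|y-v\|^2-2\tau K\|t-y\|\|y-v\|+2\tau\langle y-w,f(w)\rangle,\end{aligned}$$
where the last line uses (3.1) and $C_1$. Now (4.2) follows from $2ab\le a^2+b^2$. □

### 4.2 Convergence for the convex feasibility problem

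**Theorem 4.2** *Let $C$ be a nonempty closed convex subset of a smooth, 2-uniformly convex real Banach space on which $J$ is weakly sequentially continuous. Under $C_1$–$C_3$, the sequence $\{v_k\}$ of Algorithm* 1 *converges weakly to a point of $\mathcal V$.*

*Proof* *Step 1: Averaging.* Fix $u\in\mathcal V$. In (3.3), take $w=u$ and $z=v_{k+1}$, and average over $x=v_k$ and $x=T_it_k$ with the weights $\beta$ and $\lambda_i$. By (4.1), the cross terms sum to zero. Hence
$$\begin{aligned}\phi(u,v_{k+1})+\beta\phi(v_{k+1},v_k)+\sum_i\lambda_i\phi(v_{k+1},T_it_k)&=\beta\phi(u,v_k)+\sum_i\lambda_i\phi(u,T_it_k)\\&\le\beta\phi(u,v_k)+(1-\beta)\phi(u,t_k)\\&\le\phi(u,v_k)-(1-\beta)d_k.\end{aligned}\tag{4.3}$$
The first inequality is ($R_1$). The second is (4.2), since $y_k\in C$ gives $\langle y_k-u,f(u)\rangle\ge0$.

So $\phi(u,v_k)$ decreases to a limit $L(u)\geq 0$, and $\{v_k\}$ is bounded. Since $\beta<1$ and $\lambda_i>0$, it also follows that $d_k$, $\beta\phi(v_{k+1},v_k)$ and each $\phi(v_{k+1},T_it_k)$ tend to $0$. By the definition of $d_k$ and (3.1),
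$$y_k-v_k\to0,\qquad t_k-v_k\to0,\qquad v_{k+1}-T_it_k\to0\quad\text{for each }i.\tag{4.4}$$
Moreover, $v_{k+1}-t_k\to0$: if $\beta>0$, use $v_{k+1}-v_k\to0$, and if $\beta=0$, take $T_i=\mathrm{Id}$ in (4.4). Consequently, $T_it_k-t_k\to0$ for each $i$.

*Step 2: Weak subsequential limits lie in $\mathcal V$.* Let $v_{k_j}\rightharpoonup a$. By (4.4), $y_{k_j}\rightharpoonup a$ and $t_{k_j}\rightharpoonup a$. Thus $a\in C$, and $a\in\bigcap_iF(T_i)$ by ($R_2$). The left side of (4.2) equals
$$\|v_k\|^2-\|t_k\|^2-2\langle w,Jv_k-Jt_k\rangle.$$
This tends to $0$ along $\{k_j\}$, by (4.4), boundedness, and $Jv_{k_j}-Jt_{k_j}\rightharpoonup Ja-Ja=0$. So (4.2) yields $\langle w-a,f(w)\rangle\ge0$ for all $w\in C$. Replace $w$ by $a+s(w-a)$ with $0<s<1$, divide by $s$, and let $s\to0$. We obtain $\langle w-a,f(a)\rangle\ge0$, so $a\in\mathcal V$.

*Step 3: Uniqueness.* Put $(w,z,x)=(u,a,v_{k_j})$ in (3.3). As $Jv_{k_j}\rightharpoonup Ja$, the cross term tends to $0$, and
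$$L(u)=\phi(u,a)+L(a),\qquad\forall u\in\mathcal V.$$
By (3.1), $a$ is the unique minimizer of $L$ on $\mathcal V$. Since $L$ does not depend on the subsequence, the bounded sequence $\{v_k\}$ has only one weak subsequential limit. By reflexivity, it converges weakly to that point. □

**Corollary 4.3** *Theorem* 1.1 *holds, even with "uniformly smooth" weakened to "smooth".*

*Proof* Apply Theorem 4.2. For (a), take $\beta=0$ and the single map $\mathrm{Id}$. For (b), take the single map $S$ with weight $1-\beta$. For (c), adjoin $T_0=\mathrm{Id}$ to the family and take
$$\lambda_0=(1-\beta)\sum_{i\ge1}\delta_i\gamma_i,\qquad\lambda_i=(1-\beta)\delta_i(1-\gamma_i)\quad(i\ge1).\qquad\square$$

*Remark 1* In case (a), the iteration of [5] stops when $y_k=v_k$. Then (4.2) with $w=v_k$ gives $t_k=v_k$. The unstopped sequence is therefore constant from that index on, and $v_k\in\mathcal V$.

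**Corollary 4.4** *Let $E$ be a real Hilbert space, let the maps $T_i$ be nonexpansive, and assume $C_1$–$C_3$ with $\alpha=1$. Then the sequence of Algorithm* 1 *converges weakly to a point of $\mathcal V$.*

*Proof* Here $J=\mathrm{Id}$ and $\phi(x,y)=\|x-y\|^2$, so only ($R_2$) needs checking, and the argument is classical. Let $x_k\rightharpoonup x$ and $T_ix_k-x_k\to0$. Then $\|x_k-T_ix\|\le\|x_k-x\|+o(1)$, whence
$$\|x-T_ix\|^2=\lim_{k\to\infty}\big(\|x_k-T_ix\|^2-\|x_k-x\|^2\big)\le0.\qquad\square$$

With the weights of case (c), this is Corollary 4.6 of [5].

## 5 Discussion

The spaces $l_p$, $1<p\le2$, are uniformly smooth and 2-uniformly convex, and they are the examples proposed in [5]. Their duality map is
$$Jx=\|x\|^{2-p}Gx,\qquad Gx:=\big(|x_n|^{p-1}\operatorname{sgn}x_n\big)_{n\ge1}.$$
The map $G$ is strictly monotone, with $\|Gx\|=\|x\|^{p-1}$ and $\langle x,Gx\rangle=\|x\|^p$. It preserves boundedness and coordinatewise convergence, so it is weakly sequentially continuous.

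Contrary to a statement in [5], however, $J$ is not weakly sequentially continuous when $p<2$ (cf. Xu *et al.* [18]). Indeed, $e_1+e_n\rightharpoonup e_1$, whereas $J(e_1+e_n)\rightharpoonup2^{(2-p)/p}e_1\ne Je_1$. Theorem 1.1 therefore does not apply to these spaces. The following supplement, which plays no part in Sect. 4, shows that its conclusion still holds there.

**Proposition 5.1** *Let $E=l_p$ with $1<p<2$, and assume $C_1$–$C_3$. Then the sequence of Algorithm* 1 *converges weakly to a point of $\mathcal V$.*

*Proof* Steps 1 and 2 above used weak continuity of $J$ only to get $Jv_{k_j}-Jt_{k_j}\rightharpoonup0$. In $l_p$ this follows from (4.4), because $J$ is uniformly continuous on bounded sets [6]. It remains to show that any two weak subsequential limits $a,b\in\mathcal V$ coincide.

Refine the two subsequences so that their norms converge, to $r\ge\|a\|$ and $s\ge\|b\|$ respectively. We may assume $r\ge s$. Along them, $Jv_k$ converges weakly to $\xi:=r^{2-p}Ga$ and to $\eta:=s^{2-p}Gb$. Computing $L(a)$ and $L(b)$ along both subsequences gives
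$$2\langle a,\xi-\eta\rangle=r^2-s^2=2\langle b,\xi-\eta\rangle.\tag{5.1}$$
Put $\Delta:=\|\xi\|-\|\eta\|$. Since $\langle a,\xi\rangle=\|a\|\|\xi\|$ and $\langle b,\eta\rangle=\|b\|\|\eta\|$, we deduce that
$$2\|a\|\Delta\le r^2-s^2\le2\|b\|\Delta.$$
Suppose that $r>s$. Then $\Delta>0$ and $\|a\|\le\|b\|\le s$, so
$$\Delta=r^{2-p}\|a\|^{p-1}-s^{2-p}\|b\|^{p-1}\le(r^{2-p}-s^{2-p})s^{p-1}\le r-s.$$
Thus $r^2-s^2\le2s(r-s)$, that is, $(r-s)^2\le0$, a contradiction. Hence $r=s$. If $r=0$, then $a=b=0$. Otherwise (5.1) gives $\langle a-b,Ga-Gb\rangle=0$, and so $a=b$. □

The proof of Theorem 4.2 differs from that of [5] in the following respects.

- In [5], the countable family is reduced to one map by the theorem of [8]. That map is then handled by Xu's inequality in $E^*$ and uniform continuity of $J^{-1}$ on bounded sets. The equality in (4.3) replaces all three tools. We never need to know that the map $S$ of Theorem 1.1(c) is relatively nonexpansive, or what its fixed points are.
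- We keep (4.2) for every $w\in C$, so one inequality gives both the decrease of $\phi(u,v_k)$ and the variational inequality in the limit. This removes the second estimate of [5], the normal cone, and the maximality theorem of [16].
- The limit is identified by one more use of (3.3). In [5], this is done by first proving that $\{\Pi_{\mathcal V}v_k\}$ is a Cauchy sequence.
- The three parts of Theorem 1.1 are proved in successive stages in [5]. Here they are three choices of maps and weights in a single theorem.

## 6 Conclusion

The theorem of Chidume and Nnakwe follows from the three-point identity, applied to the projections, averaged over the update, and passed to a weak limit. Under $C_1$–$C_3$, this proves weak convergence in every smooth, 2-uniformly convex real Banach space with weakly sequentially continuous normalized duality map. A different final step proves it in $l_p$, $1<p<2$.

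## References

1. Adlam, B., Gupta, N., Mariet, Z., Smith, J.: Understanding the bias-variance tradeoff of Bregman divergences. arXiv:2202.04167 (2022)
2. Alber, Y.: Metric and generalized projection operators in Banach spaces: properties and applications. In: Kartsatos, A.G. (ed.) Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, pp. 15–50. Dekker, New York (1996)
3. Censor, Y., Gibali, A., Reich, S.: The subgradient extragradient method for solving variational inequalities in Hilbert space. J. Optim. Theory Appl. **148**, 318–335 (2011)
4. Chen, G., Teboulle, M.: Convergence analysis of a proximal-like minimization algorithm using Bregman functions. SIAM J. Optim. **3**, 538–543 (1993)
5. Chidume, C.E., Nnakwe, M.O.: Convergence theorems of subgradient extragradient algorithm for solving variational inequalities and a convex feasibility problem. Fixed Point Theory Appl. **2018**, 16 (2018)
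6. Cioranescu, I.: Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems. Kluwer Academic, Dordrecht (1990)
7. Kamimura, S., Takahashi, W.: Strong convergence of a proximal-type algorithm in a Banach space. SIAM J. Optim. **13**, 938–945 (2002)
8. Kohsaka, F., Takahashi, W.: The set of common fixed points of an infinite family of relatively nonexpansive mappings. In: Banach and Function Spaces II, pp. 361–373. Yokohama Publishers, Yokohama (2008)
9. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Ekon. Mat. Metody **12**, 747–756 (1976)
10. Matsushita, S., Takahashi, W.: A strong convergence theorem for relatively nonexpansive mappings in a Banach space. J. Approx. Theory **134**, 257–266 (2005)
11. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
12. Nemirovski, A.: Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim. **15**, 229–251 (2004)
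13. Opial, Z.: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Am. Math. Soc. **73**, 591–597 (1967)
14. Pfau, D.: A generalized bias-variance decomposition for Bregman divergences. Manuscript (2013)
15. Reich, S.: A weak convergence theorem for the alternating method with Bregman distances. In: Kartsatos, A.G. (ed.) Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, pp. 313–318. Dekker, New York (1996)
16. Rockafellar, R.T.: On the maximality of sums of nonlinear monotone operators. Trans. Am. Math. Soc. **149**, 75–88 (1970)
17. Xu, H.K.: Inequalities in Banach spaces with applications. Nonlinear Anal. **16**, 1127–1138 (1991)
18. Xu, H.K., Kim, T.H., Yin, X.: Weak continuity of the normalized duality map. J. Nonlinear Convex Anal. **15**, 595–604 (2014)
19. Zhang, H.: Extragradient and extrapolation methods with generalized Bregman distances for saddle point problems. arXiv:2101.09916 (2021)
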